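# A Binary Operation on $\overline R$ That Is Universal for Dualities over Countable Sets

Claude

*Autonomous unpublished manuscript*

Martínez-Legaz and Singer attached to a binary operation $*$ on $\overline R=[-\infty,+\infty]$ the class of $*$-dualities, which, under algebraic assumptions on $*$, are given by a single coupling function. We construct one commutative, associative, infimum-preserving operation with a neutral element such that every duality $\Delta\colon\overline R^X\to\overline R^W$ with $X$ and $W$ countable becomes, after pointwise Lipschitz changes of scale, the restriction of a $*$-duality to an order interval. If $X$ or $W$ is uncountable, some duality has no such representation, even when the operation may depend on the duality. For no fixed operation of this kind can the changes of scale always be taken of class $C^1$, even when $X$ and $W$ are singletons.

*Keywords:* Generalized conjugation, dualities, coupling functions, universal operation.

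*2020 Mathematics Subject Classification:* 06A15, 26B40, 52A01.

## 1. Introduction

Generalized conjugation theory describes some dualities by a single coupling function, and all dualities by a family of monotone functions. It is natural to ask how much of the second class is within reach of the first. We begin by recalling both descriptions. Throughout, $X$ and $W$ are non-empty sets, $R$ is the real line, $N=\{1,2,\dots\}$, and "countable" includes "finite".

A mapping $\Delta\colon\overline R^X\to\overline R^W$ is a *duality* if $(\inf_i f_i)^\Delta=\sup_i f_i^\Delta$ for every family $\{f_i\}$, including the empty one. Its *dual* is the duality $\Delta'\colon\overline R^W\to\overline R^X$ determined by

$$f^\Delta\le g\iff g^{\Delta'}\le f. \tag{1.1}$$

By [9] (see also [1], theorem 2.1 and lemma 2.6), the dualities are exactly the mappings

$$f^\Delta(w)=\sup_{x\in X}G_{x,w}(f(x))\qquad(f\in\overline R^X,\ w\in W), \tag{1.2}$$

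where each $G_{x,w}\colon\overline R\to\overline R$ is non-increasing and right-continuous, with $G_{x,w}(+\infty)=-\infty$. These *kernel functions* are determined by $\Delta$, and

$$g^{\Delta'}(x)=\sup_{w\in W}G'_{x,w}(g(w)),\qquad\text{where}\quad G'(u)=\min\{t\in\overline R\mid G(t)\le u\}. \tag{1.3}$$

For a binary operation $*$ on $\overline R$, Martínez-Legaz and Singer [10] introduced the following notions.

a) $*$ satisfies *condition* $(\alpha)$ if $(\inf_i b_i)*c=\inf_i(b_i*c)$ for every family $\{b_i\}$ and every $c$. It satisfies *condition* $(r)$ if it is commutative and associative and has a neutral element.

b) The *conjugate* of $*$ is $a\,\overline*\,c=-((-a)*c)$. Under $(\alpha)$, an operation $*_l$ is defined by $a*_lc\le b\iff a\le b*c$.

c) A duality $\Gamma$ is a *$*$-duality* if $(f*d)^\Gamma=f^\Gamma\,\overline*\,d$ for all functions $f$ and all constants $d\in\overline R$.

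They proved that $*\mapsto\overline{*_l}$ is an involution of the set of operations satisfying $(\alpha)$, and that the dual of a $*$-duality is an $\overline{*_l}$-duality ([10], theorems 2.17 and 3.7). Under $(\alpha)$ and $(r)$, the $*$-dualities are exactly the mappings

$$f^\Gamma(w)=\sup_{x\in X}\{\psi(x,w)\,\overline*\,f(x)\}, \tag{1.4}$$

where $\psi\colon X\times W\to\overline R$ is a *coupling function* ([10], theorem 4.14). Upper addition gives the conjugations of Moreau [11], and the maximum gives the $\vee$-dualities.

Thus (1.2) has an arbitrary monotone function at each pair $(x,w)$, while (1.4) has one number. To compare the two formulas, we allow the values of functions to be measured on a different scale at each point.

**Definition 1.1.** A *scale* is a continuous, strictly increasing mapping of $\overline R$ into $\overline R$. For a family $\sigma=\{\sigma_x\}_{x\in X}$ of scales, put $(\sigma f)(x)=\sigma_x(f(x))$. A duality $\Delta\colon\overline R^X\to\overline R^W$ is a *part* of a duality $\Gamma\colon\overline R^X\to\overline R^W$ if there are families of scales $\{\sigma_x\}_{x\in X}$ and $\{\tau_w\}_{w\in W}$ such that

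$$(\sigma f)^\Gamma=\tau(f^\Delta),\qquad(\tau g)^{\Gamma'}=\sigma(g^{\Delta'})\qquad(f\in\overline R^X,\ g\in\overline R^W). \tag{1.5}$$

The ranges of $\sigma$ and $\tau$ are order intervals. So (1.5) says that $\Gamma$ and $\Gamma'$ map two order intervals into each other, and that on these intervals they are $\Delta$ and $\Delta'$, up to the changes of scale. The word "part" is borrowed from the theory of universal models for linear operators [12].

We shall construct **one operation $*$, satisfying $(\alpha)$, $(r)$ and $\overline{*_l}=*$, such that every duality over countable sets is a part of a $*$-duality, with Lipschitz scales.** In particular, every such duality has the form

$$f^\Delta(w)=\tau_w^{-1}\Big(\sup_{x\in X}\{\psi(x,w)\,\overline*\,\sigma_x(f(x))\}\Big). \tag{1.6}$$

This also limits what can be deduced from the axioms of [10]. Over countable sets, a property which passes to parts, and which holds for all $*$-dualities under $(\alpha)$ and $(r)$, holds for every duality.

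The closest earlier results that we know, besides (1.2) and (1.4), reduce Galois connections between lattices of functions to ordinary binary relations; see Bělohlávek [2] and Butka, Pócs and Pócsová [3]. These reductions enlarge $X$ and $W$ to sets of pairs consisting of a point and a value. In (1.6) the sets are unchanged, and the operation does not depend on $\Delta$.

On the algebraic side, our operation is isomorphic to a left-continuous triangular norm. Proposition 2.2 below modifies Fodor's nilpotent minimum [4] in the manner of Jenei's rotation constructions [6]. The description of such an operation by its chain of translations is used systematically by Vetterlein [13]. On the analytic side, (1.6) resembles Kolmogorov's superposition theorem [7], whose inner functions can be taken Lipschitz by Fridman [5]. Our obstruction to smoothness uses the idea of counting distinguishable functions, as in [8]. No result of the papers mentioned in this paragraph is needed in the proofs.

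In Section 2 we shall realize any chain of closed upper subsets of a square by an operation satisfying $(\alpha)$ and $(r)$.

In Section 3, which contains the main step, we shall choose scales for all dualities over countable sets so that, at each pair $(x,w)$, the rescaled kernels of any two dualities are comparable.

In Section 4 we shall combine these two results to obtain the universal operation.

In Section 5 we shall show that the countability of both sets is necessary, and that "Lipschitz" cannot be replaced by "continuously differentiable".

Finally, in Section 6 (Appendix) we shall determine how large a complete chain must replace $\overline R$ when $X$ and $W$ have a given infinite cardinality and the operation may depend on the duality.

## 2. Operations with prescribed sections

Products of chains are ordered coordinatewise. An *upper set* is a set which contains, with each of its points, all larger points. A *chain* of sets is a family totally ordered by inclusion.

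**Definition 2.1.** An operation $*$ on $\overline R$ is *self-dual* if it satisfies $(\alpha)$ and $(r)$, and $\overline{*_l}=*$.

For such an operation the dual of a $*$-duality is again a $*$-duality. Upper addition is an example.

**Proposition 2.2.** *Let $-\infty<m<0$, and let $T$ be a closed set of triples $(y_1,y_2,y_3)$ with $m\le y_1\le y_2\le y_3\le0$. There is a self-dual operation $*$, with neutral element $-\infty$, such that whenever $m\le p\le a\le b<0$,*

$$-(p*a)\le b\iff(p,a,b)\ge y\ \text{ for some }y\in T. \tag{2.1}$$

**Proof.** Let $S\subseteq\overline R^3$ consist of the triples whose non-decreasing rearrangement $(y_1,y_2,y_3)$ satisfies at least one of the following conditions:

(i) $y_3\ge-y_2$;

(ii) $y_1\ge m$ and $y_3\ge0$;

(iii) $(y_1,y_2,y_3)$ is greater than or equal to a point of $T$.

Rearrangement is continuous and isotone, and $T$ is compact. Hence $S$ is a closed upper set. It is invariant under permutations and contains every triple with an entry $+\infty$. Define $a*b=-\min\{c\mid(a,b,c)\in S\}$, so that

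$$-c\le a*b\iff(a,b,c)\in S. \tag{2.2}$$

Then $*$ is commutative and satisfies (2.1). It satisfies $(\alpha)$, because $(\inf_i a_i,b,c)\in S$ if and only if $(a_i,b,c)\in S$ for all $i$. By the symmetry of $S$,

$$a\le b*c\iff-b\le(-a)*c\iff a\,\overline*\,c\le b.$$

Thus $*_l=\overline*$, that is, $\overline{*_l}=*$.

Next, we have

$$a*b\ge a\vee b,\qquad\text{and}\qquad a*b=+\infty\iff a\ge-b; \tag{2.3}$$

$$a*b=a\vee b\qquad\text{if }a<-b\text{ and }a\wedge b<m; \tag{2.4}$$

$$a*b\ge0\qquad\text{if }a,b\ge m; \tag{2.5}$$

$$a*b=-m\qquad\text{if }0\le a<-b\text{ and }b\ge m. \tag{2.6}$$

To see these, note that a triple with an entry less than $m$ belongs to $S$ exactly when (i) holds. For (2.3), consider the triples $(a,b,-a)$, $(a,b,-b)$ and $(a,b,-\infty)$. In the case (2.4), $(a,b,c)\in S$ exactly when $c\ge-a$ or $c\ge-b$. In the case (2.5), $(a,b,0)$ satisfies (ii). In the case (2.6), $(a,b,m)$ satisfies (ii), while (i) fails for $(a,b,c)$ if $c<m$.

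By (2.3) and (2.4), $-\infty$ is neutral. Since $*$ is commutative, associativity will follow once we show that $(a*b)*c$ is symmetric in $a,b,c$. If $(a,b,c)\in S$, this value is $+\infty$, by (2.2) and (2.3). Suppose that $(a,b,c)\notin S$, so that $a*b<-c$ and $a<-b$.

If $a,b,c\ge m$, then (2.5) and (2.6) give $(a*b)*c=-m$.

Otherwise the least entry is less than $m$, and $(a*b)*c$ is the product of the two entries which remain when a least entry is deleted. Indeed, if $c$ is least, then $(a*b)*c=(a*b)\vee c=a*b$, by (2.4) and (2.3). If $a$ is least, then $a*b=b$ by (2.4), so $(a*b)*c=b*c$. The case where $b$ is least is the same. $\square$

From now on, let $Q=[-3,-2]\times[-2,-1]$.

**Proposition 2.3.** *Let $\mathcal F$ be a chain of closed upper subsets of $Q$. There are a self-dual operation $*$ and real numbers $p_F$ $(F\in\mathcal F)$ such that*

$$-(p_F*a)\le b\iff(a,b)\in F\qquad(F\in\mathcal F,\ (a,b)\in\operatorname{int}Q). \tag{2.7}$$

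**Proof.** Put $p_F=-4+\operatorname{area}F\in[-4,-3]$. Apply proposition 2.2 with $m=-4$, taking for $T$ the closure of $\bigcup_{F\in\mathcal F}\{p_F\}\times F$. The implication $\Leftarrow$ in (2.7) is immediate.

Suppose that the left-hand side holds but $(a,b)\notin F$. By (2.1), there are $F_k\in\mathcal F$ and $(a_k,b_k)\in F_k$ such that $(p_{F_k},a_k,b_k)$ converges to a point $\le(p_F,a,b)$. Choose $\delta>0$ with $(a+2\delta,b+2\delta)\in Q\setminus F$. The square $[a+\delta,a+2\delta]\times[b+\delta,b+2\delta]$ misses $F$ and lies in $F_k$ for large $k$. Since $\mathcal F$ is a chain, $F_k\supseteq F$ and $p_{F_k}\ge p_F+\delta^2$ for these $k$, a contradiction. $\square$

## 3. Changes of scale which make kernels comparable

We shall approximate the rescaled graphs of the kernel functions by finite staircases, taken from a countable list. The approximation will be so fast that a small translation, which records the choices made, puts the graphs of any two dualities in order.

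**Definition 3.1.** A *frontier* is the image of a continuous path $[0,1]\to\overline R^2$ whose first coordinate is non-decreasing and whose second coordinate is non-increasing. If $C\subseteq R^2$ is a frontier, prolong it by a half-line from its initial point in the direction $(-1,1)$ and by a half-line from its final point in the direction $(1,-1)$. We denote by $H(C)$ the closed upper set of all points of $R^2$ which are $\ge$ some point of the prolonged curve.

For a kernel function $G$, its graph with the jumps filled in,

$$C(G)=\{(t,u)\in\overline R^2\mid G(t)\le u\le\inf_{t'<t}G(t')\},$$

is a frontier from $(-\infty,+\infty)$ to $(+\infty,-\infty)$; it is parametrized by $\arctan t-\arctan u$. We have $G(t)\le u$ exactly when $(t,u)$ is $\ge$ some point of $C(G)$. We write $C_{x,w}=C(G_{x,w})$.

**Definition 3.2.** A *step* in an open interval $U\subseteq R$ is a non-decreasing function $\varphi\colon\overline R\to[0,1]$, Lipschitz on $R$, which equals $0$ on $[-\infty,t_0]$ and $1$ on $[t_1,+\infty]$ for some $t_0<t_1$ in $U$. We denote by $K(\varphi)$ the set of points having no neighbourhood on which $\varphi$ is a rational constant. This is a compact subset of $U$.

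**Lemma 3.3.** *If $D\subseteq R$ is countable and dense, then every non-empty open interval $U$ admits a step $\varphi$ with $K(\varphi)\cap D=\emptyset$.*

**Proof.** Choose $t_0<t_1$ in $U\setminus D$ and $M>1/(t_1-t_0)$. Put $\varphi=0$ on $[-\infty,t_0]$ and $\varphi=1$ on $[t_1,+\infty]$, and go through an enumeration of $D$. At each stage, $\varphi$ will be defined on finitely many disjoint closed intervals with endpoints outside $D$. It will be a rational constant on each, and its linear interpolation across each gap will have slope in $(0,M)$.

If the next point $d\in D$ lies in a gap, take a closed interval around $d$ with endpoints outside $D$, and give $\varphi$ a rational value on it. If the interval is short enough and the value is close enough to the interpolated value at $d$, the conditions are preserved.

We obtain a non-decreasing function on a dense set, with Lipschitz constant at most $M$, which is a rational constant near each point of $D$. Extend it by continuity. $\square$

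For the rest of this section, $X$ and $W$ are disjoint copies of $N$. Fix an enumeration $(z_n,U_n)_{n\in N}$ of all pairs consisting of a point of $X\cup W$ and a non-empty open interval with rational endpoints. Given steps $\varphi_n$ in $U_n$, let $\Phi^n_{x,w}\colon\overline R^2\to[0,1]^n$ be the mapping whose $j$-th coordinate at $(t,u)$ is

$$\varphi_j(t)\ \text{ if }z_j=x,\qquad\varphi_j(u)\ \text{ if }z_j=w,\qquad0\ \text{ otherwise.}$$

Call a subset of $[0,1]^n$ *rational* if it is a finite union of segments, possibly degenerate, whose endpoints have rational coordinates.

**Lemma 3.4.** *For each duality $\Delta\colon\overline R^X\to\overline R^W$ one can choose the steps $\varphi_n$ so that all the sets*

$$P^n_{x,w}=\Phi^n_{x,w}(C_{x,w})\qquad(n\in N,\ x\in X,\ w\in W)$$

*are rational.*

**Proof.** Each horizontal line meets $C_{x,w}$ in a non-empty interval, and the projections of these intervals on the first axis have disjoint interiors. So all but countably many horizontal lines meet $C_{x,w}$ in a single point. The same holds for vertical lines. For each $(x,w)$, choose a countable dense family of such lines in each of the two directions. Let $D$ be the set of all finite coordinates of the resulting intersection points. Then $D$ is countable and dense.

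If $K\subseteq R\setminus D$ is compact, then $K$ is nowhere dense. So are the two sets

$$\{u\mid(t,u)\in C_{x,w}\text{ for some }t\in K\},\qquad\{t\mid(t,u)\in C_{x,w}\text{ for some }u\in K\}, \tag{3.1}$$

since they are closed and miss the positions of the chosen horizontal and vertical lines, respectively.

Suppose that $\varphi_j$ has been chosen for $j<n$, with $K(\varphi_j)\cap D=\emptyset$. Consider the sets $K(\varphi_j)$, $j<n$, together with the sets (3.1) for $K=K(\varphi_j)$ whenever $\{z_j,z_n\}=\{x,w\}$ with $x\in X$, $w\in W$. These are finitely many nowhere dense sets, so some non-empty open interval $U\subseteq U_n$ misses them all. Choose $\varphi_n$ in $U$ by lemma 3.3.

By this construction, each point of $C_{x,w}$ has a neighbourhood on which all coordinates of $\Phi^n_{x,w}$, with at most one exception, are rational constants. By compactness, $C_{x,w}$ splits into finitely many consecutive arcs, on each of which $n-1$ coordinates are rational constants. Every coordinate is continuous and monotone along $C_{x,w}$. Hence $P^n_{x,w}$ is a polygonal path with sides parallel to the axes.

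Discard the degenerate sides and merge consecutive parallel ones. At a vertex where two sides meet, each coordinate is a rational constant along at least one of them. At the two ends of the path, all coordinates are $0$ or $1$. Thus all vertices have rational coordinates. $\square$

**Theorem 3.5.** *There are chains $\mathcal H_{x,w}$ $(x\in X,\ w\in W)$ of closed upper subsets of $R^2$ with the following property. For each duality $\Delta\colon\overline R^X\to\overline R^W$ there are scales $\sigma^0_x$ and $\tau^0_w$, with values in $(0,1)$ and $1$-Lipschitz on $R$, such that*

$$H\big((\sigma^0_x\times\tau^0_w)(C_{x,w})\big)\in\mathcal H_{x,w}\qquad(x\in X,\ w\in W). \tag{3.2}$$

**Proof.** Let $\mathcal P_n$ be the set of all arrays $(P_{x,w})$ of rational subsets of $[0,1]^n$ in which the rows with index outside $\{z_1,\dots,z_n\}$ coincide, and likewise the columns. This set is countable. Fix a mapping $\pi_n\colon N\to\mathcal P_n$ which takes every value infinitely often.

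*Construction of the scales.* Given $\Delta$, choose steps as in lemma 3.4. Since each $C_{x,w}$ projects onto both axes, the array $P^n=(P^n_{x,w})$ belongs to $\mathcal P_n$. Choose $k_n\in N$ with

$$\pi_n(k_n)=P^n,\qquad3^{-k_n}\operatorname{Lip}(\varphi_n)\le2^{-n}, \tag{3.3}$$

and put

$$\varepsilon_n=3^{-(k_1+\dots+k_n)},\qquad\delta_n=\sum_{j>n}\varepsilon_j\quad(n\ge0),\qquad c=\delta_0 .$$

Then $\delta_n\le\frac32\varepsilon_{n+1}$, and in particular $0<c\le\frac12$. For $z\in X\cup W$, define

$$\rho^n_z=\sum_{j\le n,\ z_j=z}\varepsilon_j\varphi_j,\qquad\rho_z=\lim_{n\to\infty}\rho^n_z .$$

We have $0\le\rho_z-\rho_z^n\le\delta_n$ and $0\le\rho_z<c$. The function $\rho_z$ is continuous on $\overline R$ and, by (3.3), $1$-Lipschitz on $R$. It is strictly increasing, since every non-degenerate interval contains some $U_j$ with $z_j=z$. Hence

$$\sigma^0_x=c+\rho_x,\qquad\tau^0_w=c+\rho_w$$

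are scales with values in $(0,1)$, $1$-Lipschitz on $R$.

*Approximation.* Fix $(x,w)$, write $\mathbf 1=(1,1)$, and put

$$H^n=H\big((\rho^n_x\times\rho^n_w)(C_{x,w})\big),\qquad H^\infty=H\big((\rho_x\times\rho_w)(C_{x,w})\big).$$

The set in (3.2) is $H^\infty+c\mathbf 1$. The frontier defining $H^0$ is the origin. For $n\ge1$, the frontier defining $H^n$ is the image of $P^n_{x,w}$ under the linear mapping

$$y\mapsto\Big(\sum_{j\le n,\ z_j=x}\varepsilon_jy_j,\ \sum_{j\le n,\ z_j=w}\varepsilon_jy_j\Big).$$

Therefore, by (3.3), *$H^n$ depends only on $k_1,\dots,k_n$.*

The prolonged curves defining $H^\infty$ and $H^n$ can be parametrized so that each point of the first is the corresponding point of the second plus a vector in $[0,\delta_n]^2$. Indeed, on the frontiers we use the points of $C_{x,w}$ as parameters, and each half-line is translated along with its origin. It follows that

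$$H^n+\delta_n\mathbf 1\subseteq H^\infty\subseteq H^n\qquad(n\ge0). \tag{3.4}$$

As $H^\infty$ is closed and $\delta_n\to0$, this gives $H^\infty=\bigcap_nH^n$.

*Comparison.* Let $\mathcal H_{x,w}$ consist of all the sets $H^\infty+c\mathbf 1$ obtained in this way, from all dualities and all admissible choices. Consider two of them, and mark the data of the second with a tilde. If $k_n=\tilde k_n$ for all $n$, the two sets are equal.

Otherwise, let $n+1$ be the first index at which the sequences differ, say $\tilde k_{n+1}<k_{n+1}$. Then $\tilde H^n=H^n$ and $\tilde\delta_n\ge\tilde\varepsilon_{n+1}\ge3\varepsilon_{n+1}\ge2\delta_n$. Hence

$$\tilde c-c=\tilde\delta_n-\delta_n\ge\delta_n .$$

Applying (3.4) to both sets of data, we obtain

$$\tilde H^\infty+\tilde c\mathbf 1\subseteq H^n+\tilde c\mathbf 1\subseteq H^n+(\delta_n+c)\mathbf 1\subseteq H^\infty+c\mathbf 1 .$$

So $\mathcal H_{x,w}$ is a chain. $\square$

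## 4. The universal operation

**Theorem 4.1.** *There is a binary operation $*$ on $\overline R$, satisfying $(\alpha)$, $(r)$ and $\overline{*_l}=*$, such that for all countable sets $X$ and $W$, every duality $\Delta\colon\overline R^X\to\overline R^W$ is a part of a $*$-duality. The scales can be taken bounded and $1$-Lipschitz on $R$.*

**Proof.** For $x,w\in N$, choose increasing affine mappings $\lambda_x\colon[0,1]\to(-3,-2)$ and $\mu_w\colon[0,1]\to(-2,-1)$ with $\lambda_x(1)<\lambda_{x+1}(0)$ and $\mu_w(1)<\mu_{w+1}(0)$. For $H$ in the chain $\mathcal H_{x,w}$ of theorem 3.5, put

$$\begin{aligned}F(x,w,H)={}&\{(a,b)\in Q\mid a\ge\lambda_x(1)\}\ \cup\ \{(a,b)\in Q\mid a\ge\lambda_x(0),\ b\ge\mu_w(1)\}\\&\cup\ (\lambda_x\times\mu_w)(H\cap[0,1]^2).\end{aligned} \tag{4.1}$$

This is a closed upper subset of $Q$, which increases with $H$. If $(x,w)$ precedes $(x',w')$ lexicographically, then every $F(x',w',H')$ lies in the union of the first two sets in (4.1). Hence all the sets (4.1) form a single chain. Let $*$ and the numbers $p_F$ be given by proposition 2.3 for this chain. Note that $*$ has been chosen before $\Delta$.

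Now let $\Delta$ be given. We may assume that $X,W\subseteq N$. Extend the family of kernel functions to $N\times N$ by the constant $-\infty$, and apply theorem 3.5. Let $H_{x,w}$ be the set in (3.2), and let $p_{x,w}=p_F$ for $F=F(x,w,H_{x,w})$. Define

$$\sigma_x=\lambda_x\circ\sigma^0_x,\qquad\tau_w=\mu_w\circ\tau^0_w,\qquad\psi(x,w)=-p_{x,w}\qquad(x\in X,\ w\in W).$$

These scales are bounded and $1$-Lipschitz on $R$. Let $\Gamma$ be the $*$-duality (1.4). Its kernel functions are $L_{x,w}(a)=-(p_{x,w}*a)$. By (2.7) and (4.1),

$$L_{x,w}(\lambda_x(a))\le\mu_w(b)\iff(a,b)\in H_{x,w}\qquad(0<a,b<1). \tag{4.2}$$

Fix $t\in\overline R$ and put $a=\sigma^0_x(t)$. The least $b$ with $(a,b)\in H_{x,w}$ is $b_0=\tau^0_w(G_{x,w}(t))$. Indeed, this is the least ordinate of a point of $(\sigma^0_x\times\tau^0_w)(C_{x,w})$ with abscissa $\le a$. The points added on the left have larger ordinates, and those added on the right have abscissae greater than $a$. Since $0<b_0<1$, (4.2) gives

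$$L_{x,w}(\sigma_x(t))=\tau_w(G_{x,w}(t))\qquad(t\in\overline R). \tag{4.3}$$

The left-hand side of (4.2) is equivalent to $L'_{x,w}(\mu_w(b))\le\lambda_x(a)$. So the same argument, with the coordinates exchanged, gives

$$L'_{x,w}(\tau_w(u))=\sigma_x(G'_{x,w}(u))\qquad(u\in\overline R). \tag{4.4}$$

Scales preserve non-empty suprema. Put $t=f(x)$ in (4.3) and take the supremum over $x\in X$; then put $u=g(w)$ in (4.4) and take the supremum over $w\in W$. By (1.2) and (1.3), we obtain (1.5). $\square$

As usual, call $f$ *$\Delta$-convex* if $f=f^{\Delta\Delta'}$.

**Corollary 4.2.** *For $X$ and $W$ countable, and $\Gamma$ and $\sigma$ as in theorem 4.1, we have*

$$(\sigma f)^{\Gamma\Gamma'}=\sigma(f^{\Delta\Delta'})\qquad(f\in\overline R^X). \tag{4.5}$$

*Hence $\sigma$ is an order isomorphism of the lattice of $\Delta$-convex functions onto an interval of the lattice of $\Gamma$-convex functions.*

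**Proof.** Formula (4.5) follows from (1.5). It shows that $f$ is $\Delta$-convex if and only if $\sigma f$ is $\Gamma$-convex. The least and the greatest $\Delta$-convex functions are $-\infty$ and $(+\infty)^{\Delta\Delta'}$. By the continuity of the scales, every function between their images is of the form $\sigma f$. $\square$

**Remark 4.3.** If the operation is allowed to depend on $\Delta$, theorem 3.5 is not needed. One can take $\sigma^0_x=\tau^0_w=\frac12+\frac14\arctan$ and let $\mathcal H_{x,w}$ consist of the single set in (3.2). The scales are then real analytic on $R$, with positive derivatives. Theorem 5.7 will show that this regularity must be lost when the operation is fixed.

## 5. Limits of the representation

Negative results require some assumption besides $(\alpha)$, since for $a*c=a$ every duality is a $*$-duality. We shall use the assumptions on neutral elements from [10], theorems 4.7 and 4.24, and a weakened form of definition 1.1.

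**Definition 5.1.** a) An operation $*$ satisfies *condition* $(n)$ if it satisfies $(\alpha)$ and at least one of $*$, $\overline{*_l}$ has a left neutral element.

b) A duality $\Delta$ is a *weak part* of a duality $\Gamma$ if there are strictly increasing mappings $\sigma_x,\tau_w\colon\overline R\to\overline R$, not necessarily continuous, such that

$$f^\Delta\le g\iff(\sigma f)^\Gamma\le\tau g\qquad(f\in\overline R^X,\ g\in\overline R^W). \tag{5.1}$$

Conditions $(\alpha)$ and $(r)$ together imply $(n)$, and every part is a weak part. If $*$ satisfies $(n)$, then so does $\overline{*_l}$. If $\Delta$ is a weak part of $\Gamma$, then $\Delta'$ is a weak part of $\Gamma'$, by (1.1).

**Lemma 5.2.** a) *If $*$ satisfies $(n)$, then the kernel functions of all $*$-dualities form a chain for the pointwise order.*

b) *If (5.1) holds, and $G_{x,w}$ and $L_{x,w}$ are the kernel functions of $\Delta$ and $\Gamma$, then*

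$$G_{x,w}(t)\le u\iff L_{x,w}(\sigma_x(t))\le\tau_w(u)\qquad(t,u\in\overline R). \tag{5.2}$$

**Proof.** a) Suppose that $*$ has a left neutral element $e$. Let $\chi_x$ equal $e$ at $x$ and $+\infty$ elsewhere. As in [10], formula (4.12), the kernel functions of a $*$-duality $\Gamma$ are

$$L_{x,w}(a)=(\chi_x*a)^\Gamma(w)=\chi_x^\Gamma(w)\,\overline*\,a.$$

By $(\alpha)$, $p\,\overline*\,a$ is non-decreasing in $p$, so these functions are comparable. If instead $\overline{*_l}$ has a left neutral element, apply this argument to the duals, and note that the mapping $G\mapsto G'$ of (1.3) is isotone.

b) Let $f$ equal $t$ at $x$, let $g$ equal $u$ at $w$, and let both be $+\infty$ elsewhere. At every pair $(x',w')\ne(x,w)$ we have $G_{x',w'}(f(x'))\le g(w')$. Thus $f^\Delta\le g$ is equivalent to $G_{x,w}(t)\le u$, and (5.1) gives the implication $\Rightarrow$ in (5.2).

Conversely, assume the right-hand side of (5.2). Applying the implication just proved at all the other pairs, we get $(\sigma f)^\Gamma\le\tau g$. Hence $f^\Delta\le g$. $\square$

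We say that $x$ *crosses* $x'$ (for $\Delta$) if, for some $w\in W$,

$$G_{x,w}(-2)>G_{x',w}(-3)\qquad\text{and}\qquad G_{x,w}(2)<G_{x',w}(3). \tag{5.3}$$

**Lemma 5.3.** *Let $\Delta$ be a weak part of a duality whose kernel functions form a chain, and put*

$$J_x=[\sigma_x(-3),\sigma_x(-2)]\times[\sigma_x(2),\sigma_x(3)].$$

*If $x$ crosses $x'$, then $J_x\cap J_{x'}=\emptyset$. Hence a subset of $X$ is countable if, of any two distinct points in it, one crosses the other.*

**Proof.** Suppose that $(q,r)\in J_x\cap J_{x'}$, and take $w$ as in (5.3). Put $u=G_{x',w}(-3)$ and $v=G_{x,w}(2)$. By (5.2),

$$L_{x',w}(q)\le L_{x',w}(\sigma_{x'}(-3))\le\tau_w(u)<L_{x,w}(\sigma_x(-2))\le L_{x,w}(q),$$

$$L_{x,w}(r)\le L_{x,w}(\sigma_x(2))\le\tau_w(v)<L_{x',w}(\sigma_{x'}(3))\le L_{x',w}(r).$$

So $L_{x,w}$ and $L_{x',w}$ are incomparable, a contradiction. The last assertion follows because each $J_x$ contains a point with rational coordinates. $\square$

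**Theorem 5.4.** *For two sets $X$ and $W$, the following statements are equivalent:*

$1°$. *$X$ and $W$ are countable.*

$2°$. *Every duality $\Delta\colon\overline R^X\to\overline R^W$ is a part of a $*$-duality, for the operation of theorem 4.1.*

$3°$. *Every duality $\Delta\colon\overline R^X\to\overline R^W$ is a weak part of a $*$-duality, for some operation $*$ which satisfies $(n)$ and may depend on $\Delta$.*

**Proof.** The implication $1°\Rightarrow2°$ is theorem 4.1, and $2°\Rightarrow3°$ is clear. For $0<\theta<1$, define a kernel function by

$$G_\theta(t)=\max\{-\theta,\min\{\theta,-t\}\}\quad(t<+\infty),\qquad G_\theta(+\infty)=-\infty. \tag{5.4}$$

If $X$ is uncountable, choose $\theta\colon X\to(0,1)$ with uncountable range, and put $G_{x,w}=G_{\theta(x)}$. Then $x$ crosses $x'$ whenever $\theta(x)>\theta(x')$. So $3°$ fails, by lemmas 5.2 and 5.3. If $W$ is uncountable, pass to the duals. $\square$

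**Example 5.5.** The obstruction also occurs for analytic kernels which are linear in the value of the function. Let $X=W=R$ and

$$f^\Delta(w)=\sup_{x\in R}\{-e^{xw}f(x)\}.$$

If $x>x'$, then (5.3) holds as soon as $2e^{xw}>3e^{x'w}$. Hence $\Delta$ is not a weak part of a $*$-duality for any operation satisfying $(n)$. On the other hand, theorem 4.1 applies to the same formula over any countable subsets of $X$ and $W$.

**Remark 5.6.** Under $(n)$, the scales cannot be required to map onto $\overline R$, nor to be independent of the point. Take $X=\{1,2\}$ and $W$ a singleton, with kernel functions $G_{2/3}$ and $G_{1/3}$ from (5.4). Suppose that the scales $\sigma_1$ and $\sigma_2$ have the same range $[a,b]$. Then (5.2) gives $L_2(a)\le\tau(1/3)<L_1(a)$, whereas $L_1(r)\le\tau(-2/3)<L_2(r)$ for $r<b$ close to $b$. This contradicts lemma 5.2 a).

We turn to the regularity of the scales.

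**Theorem 5.7.** *Let $*$ satisfy $(n)$. There is a decreasing homeomorphism $G$ of $\overline R$ with the following property. Suppose that, for some sets $X$ and $W$, the duality*

$$f^\Delta(w)=\sup_{x\in X}G(f(x))$$

*is a weak part of a $*$-duality by means of scales $\sigma_x,\tau_w$. Then for no $x$, $w$ and non-degenerate compact interval $I\subseteq R$ are $\sigma_x|_I$ and $\tau_w|_{G(I)}$ both bi-Lipschitz. In particular, $\sigma_x$ and $\tau_w$ are never both of class $C^1$ on $R$.*

**Proof.** Let $\mathcal L$ be the closure, under pointwise convergence, of the chain of lemma 5.2 a). It is again a chain of non-increasing functions, since incomparability is an open condition. Every sequence in $\mathcal L$ has a monotone subsequence, which converges pointwise to a member of $\mathcal L$.

Let $\mathcal G$ be the space of decreasing homeomorphisms of $\overline R$, with the metric $\sup|\arctan G_1-\arctan G_2|$. It is a $G_\delta$ subset of the complete space of continuous non-increasing surjections, so it is a Baire space.

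Let $I$ be a non-degenerate compact interval with rational endpoints, and let $M\in N$. Denote by $\mathcal N(I,M)$ the set of all $G\in\mathcal G$ for which there are $L\in\mathcal L$ and $\sigma,\rho\colon I\to[-M,M]$ such that $L\circ\sigma=\rho$ on $\operatorname{int}I$ and

$$\frac1M\le\frac{\sigma(t')-\sigma(t)}{t'-t}\le M,\qquad\frac1M\le\frac{\rho(t')-\rho(t)}{G(t')-G(t)}\le M\qquad(t<t'\text{ in }I). \tag{5.5}$$

We shall show that each $\mathcal N(I,M)$ is closed and has empty interior.

*The set is closed.* Let $G_k\to G$ in $\mathcal G$, where $G_k\in\mathcal N(I,M)$ with data $L_k,\sigma_k,\rho_k$. By (5.5), the sequences $\sigma_k$ and $\rho_k$ are equicontinuous. After passing to a subsequence, $\sigma_k\to\sigma$ and $\rho_k\to\rho$ uniformly, and $L_k\to L\in\mathcal L$ pointwise. The limits satisfy (5.5). For $t'<t<t''$ in $\operatorname{int}I$ and large $k$, we have $\sigma_k(t')<\sigma(t)<\sigma_k(t'')$, whence

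$$\rho_k(t')\ge L_k(\sigma(t))\ge\rho_k(t'').$$

Letting $k\to\infty$ and then $t',t''\to t$, we get $L(\sigma(t))=\rho(t)$.

*The set has empty interior.* Suppose that it contains a neighbourhood of $G_0$. Choose $t_0<t_1$ in $\operatorname{int}I$ so close together that it contains every $G\in\mathcal G$ which agrees with $G_0$ outside $(t_0,t_1)$. Put

$$B=2M^4,\qquad\gamma=\frac{3\,(G_0(t_0)-G_0(t_1))}{(t_1-t_0)(B+B^2+B^3)} .$$

For $n\in N$, divide $[t_0,t_1]$ into $3n$ cells of length $h=(t_1-t_0)/(3n)$, and put $\eta=h/(2M)$.

Consider the $2^n$ words $\omega=\omega_1\cdots\omega_{3n}$ made of $n$ blocks, each equal to $123$ or $132$. Consecutive letters of such a word are distinct. Let $G_\omega\in\mathcal G$ agree with $G_0$ outside $(t_0,t_1)$ and have slope $-\gamma B^{\omega_i}$ on the $i$-th cell; the choice of $\gamma$ makes this possible. Then $G_\omega\in\mathcal N(I,M)$. Choose data $L_\omega,\sigma_\omega,\rho_\omega$ for it, and put $a_i=a_i(\omega)=\sigma_\omega(t_0+ih)$.

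By (5.5), $a_i-a_{i-1}\ge2\eta$, and the difference quotients of $-L_\omega$ on $[a_{i-1},a_i]$ lie in

$$[\gamma B^{\omega_i}M^{-2},\ \gamma B^{\omega_i}M^2].$$

For distinct letters these ranges are at distance at least $\gamma$ from each other. We label the interval $[a_{i-1},a_i]$ with the letter $\omega_i$.

Let $\omega\ne\omega'$, write $a_i'=a_i(\omega')$, and suppose that $|a_0-a_0'|<\eta$. We claim that two intervals with different labels, one belonging to $\omega$ and one to $\omega'$, share a subinterval $J$ of length $\eta$.

Assume the contrary. If $|a_{i-1}-a'_{i-1}|<\eta$, then the two $i$-th intervals overlap in length at least $\eta$, so $\omega_i=\omega_i'$. If moreover $i<3n$ and $a_i'\ge a_i+\eta$, then

$$[a_i,a_i+\eta]\subseteq[a_i,a_{i+1}]\cap[a'_{i-1},a'_i],$$

which is excluded because $\omega_{i+1}\ne\omega_i=\omega_i'$. The case $a_i\ge a_i'+\eta$ is excluded in the same way, so $|a_i-a_i'|<\eta$. By induction $\omega=\omega'$, and this contradiction proves the claim.

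Since $\mathcal L$ is a chain, $L_\omega-L_{\omega'}$ does not change sign on $J$. Its difference quotients on $J$ have a fixed sign and absolute value at least $\gamma$. Hence $\int_J|L_\omega-L_{\omega'}|\ge\gamma\eta^2/2$. Put

$$\iota(L)=\int_{-M}^M\max\{-M,\min\{M,L(a)\}\}\,da .$$

The two functions are comparable everywhere, and take values in $[-M,M]$ on $J\subseteq[-M,M]$. Therefore $|\iota(L_\omega)-\iota(L_{\omega'})|\ge\gamma\eta^2/2$.

It follows that the $2^n$ points $(a_0(\omega),\iota(L_\omega))$ of $[-M,M]\times[-2M^2,2M^2]$ lie in distinct half-open cells of a grid with sides $\eta$ and $\gamma\eta^2/2$. Only $O(n^3)$ cells meet this rectangle, which is a contradiction for large $n$.

*Conclusion.* By Baire's theorem, some $G\in\mathcal G$ belongs to no $\mathcal N(I,M)$. Given scales as in the statement, (5.2) and the continuity of $\tau_w$ yield

$$L_{x,w}(\sigma_x(t))=\tau_w(G(t))\qquad(t\in R).$$

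If $\sigma_x|_I$ and $\tau_w|_{G(I)}$ were bi-Lipschitz, we could shrink $I$ to have rational endpoints. Then $L_{x,w}$, $\sigma_x$ and $\tau_w\circ G$ would show that $G\in\mathcal N(I,M)$ for large $M$, which is false.

Finally, a strictly increasing $C^1$ function has a positive derivative on a dense open set. As $G$ is a homeomorphism, such an interval $I$ would exist if both scales were of class $C^1$. $\square$

## 6. Appendix: Uncountable sets and longer chains

In [10], Section 5, $\overline R$ is replaced by a complete chain $\overline A$ with an order-reversing bijection $s$. A duality $\Gamma\colon\overline A^X\to\overline A^W$ is called a *$(*,s)$-duality* if

$$(h*a)^\Gamma=s\big(s^{-1}(h^\Gamma)*a\big)\qquad(h\in\overline A^X,\ a\in\overline A).$$

Conditions $(\alpha)$ and $(r)$ keep their meaning. So do parts and weak parts, with $\sigma_x$ and $\tau_w$ now mapping $\overline R$ into $\overline A$, which carries the order topology. Let $d(\overline A)$ be the least cardinality of a set which meets every interval $[a,b]$ with $a<b$. Thus $d(\overline R)=\aleph_0$.

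**Theorem 6.1.** *Let $X$ and $W$ have the same infinite cardinality $\kappa$.*

a) *Every duality $\Delta\colon\overline R^X\to\overline R^W$ is a part of a $(*,s)$-duality over a complete chain $\overline A$ with $d(\overline A)\le\kappa$, where $*$ satisfies $(\alpha)$ and $(r)$ and may depend on $\Delta$.*

b) *There is a duality $\Delta\colon\overline R^X\to\overline R^W$ which is not a weak part of any $(*,s)$-duality with $*$ satisfying $(\alpha)$ and $(r)$ and $d(\overline A)<\kappa$.*

**Proof.** a) Well-order $X$ and $W$. Let $A_1$ and $A_2$ be the lexicographic products $X\times[0,1]$ and $W\times[0,1]$, each with a greatest element added. Let $A_0$ be obtained from the lexicographic product $X\times W\times\{0,1\}$ by adding a greatest element and then reversing the order. These chains are complete. Form the ordered sums

$$E=\{-\infty\}+A_0+A_1+A_2,\qquad\overline A=E+\{0\}+E^{\rm op},$$

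and let $s$ be the reflection of $\overline A$ in $0$. Deleting the points with an irrational $[0,1]$-coordinate shows that $d(\overline A)\le\kappa$.

Put $\lambda_x(a)=(x,a)$, $\mu_w(b)=(w,b)$ and $p_{x,w}=(x,w,1)\in A_0$. Take $\sigma^0_x$, $\tau^0_w$ as in remark 4.3, and let $H_{x,w}$ be the set in (3.2). Define $F_{x,w}=F(x,w,H_{x,w})$ by (4.1), with $A_1\times A_2$ in place of $Q$. These closed upper sets increase with $p_{x,w}$.

Let $T$ be the closure of $\bigcup_{x,w}\{p_{x,w}\}\times F_{x,w}$. The set $\{p\mid p\le p_{x,w}\}$ is open, since $p_{x,w}$ has the immediate successor $(x,w,0)$. Hence every point $(p,a,b)\in T$ with $p\le p_{x,w}$ has $(a,b)\in F_{x,w}$.

The proof of proposition 2.2 uses only the order, the reflection in $0$ and the compactness of a complete chain. It therefore applies to $\overline A$ and $T$, with $m=\min A_0$. We obtain an operation satisfying $(\alpha)$ and $(r)$ such that

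$$s(p_{x,w}*a)\le b\iff(a,b)\in F_{x,w}\qquad(a\in A_1,\ b\in A_2).$$

By $(\alpha)$ and $(r)$, the mapping $h^\Gamma(w)=s\big(\inf_x\{p_{x,w}*h(x)\}\big)$ is a $(*,s)$-duality. Its kernel functions satisfy (4.2), and the rest of the proof of theorem 4.1 gives (1.5).

b) Identify $W$ with $X$. Put $G_{x,w}(t)=-2t$ if $x=w$, and $G_{x,w}(t)=-t$ otherwise. Then each $x$ crosses each $x'\ne x$, with $w=x$ in (5.3).

Suppose that $\Delta$ is a weak part of a $(*,s)$-duality $\Gamma$, where $*$ satisfies $(\alpha)$ and $(r)$. As in lemma 5.2 a), the kernel functions of $\Gamma$ have the form $a\mapsto s(p*a)$, so they form a chain. The proofs of lemmas 5.2 b) and 5.3 then give $\kappa$ pairwise disjoint rectangles $J_x\subseteq\overline A^2$. If $D\subseteq\overline A$ meets every non-degenerate closed interval, then $D\times D$ meets each $J_x$. Hence $D$ has cardinality at least $\kappa$. $\square$
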